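# The price of cycles in contaminated credal probabilistic circuits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Credal probabilistic circuits; Sum-product networks; Imprecise probabilities; Outer approximation; Hardness of approximation

## Abstract

Credal probabilistic circuits attach a set of weight vectors to each sum node of a probabilistic circuit. Propagating intervals through such a circuit gives exact lower and upper expectations on trees, but in general only outer bounds once nodes are shared. We ask how large the spurious imprecision can be compared with the true imprecision, when the local credal sets are $\epsilon$-contaminated. For a function with one sign-changing factor, we prove that the error is at most $\frac{(1-\epsilon)d}{4\epsilon}+\frac12$ times the width of the exact interval, where $d$ is the depth of the query variable. This holds for every graph, whatever its size, treewidth or number of cycles. We also prove that guaranteeing any ratio below $\frac{(1-\epsilon)d}{4\epsilon}$ is NP-hard. Hence, unless P = NP, interval propagation is optimal among polynomial-time outer approximations, up to the additive $\frac12$. For $s$ sign-changing factors and $\epsilon\le\frac12$, the worst-case ratio and the hardness threshold are both $(\Theta(d/\epsilon))^s$.

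## 1. Introduction

Probabilistic circuits, and sum-product networks in particular [8], represent joint distributions by directed acyclic graphs in which expectations of factorizing functions take a single pass to compute. Mauá et al. [4] introduce credal sum-product networks (CSPNs), where the weights of each sum node range over a credal set. An inference is then an interval, whose width measures how sensitive the answer is to the weights.

Montalván Hernández et al. [6] give an interval propagation algorithm for arbitrary factorizing functions. It is exact for trees, for non-negative functions, and for a class of structures adapted to one query variable. They show that the general problem is NP-hard and that their algorithm always returns an outer approximation. Their experiments on $\epsilon$-contaminated circuits show an error that grows with the number of cycles.

Similar relaxations appear elsewhere, as instances of the dependency problem of interval analysis [7]. Mattei et al. [3] give a test for certifying, after a run on a credal sentential decision diagram, that the result was exact. Wijk et al. [10] identify their circuit bound for a credal network with exact inference in a larger network. Liell-Cock and Staton [2] obtain outer bounds by interval arithmetic on decision diagrams. An approximation scheme is known for credal networks of bounded treewidth and cardinality [5]. To our knowledge, no earlier result compares the propagated and exact widths on unrestricted circuits.

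This leaves a basic question: *if the algorithm reports a wide interval, must the inference really be imprecise?* For arbitrary credal sets the answer is no, since the exact interval can be a single point. In this paper we show that for contaminated credal sets the answer is yes, and we determine the worst-case ratio. The algorithm errs when it overlooks a cancellation between positive and negative terms. A contaminated sum node at which such terms meet can shift weight between them, so cancellation itself produces true imprecision. Table 1 summarizes the results.

**Table 1.** Error divided by the width of the exact interval, on arbitrary graphs. Here $\lambda=(1-\epsilon)/\epsilon$, and $d$ bounds the depth of the variables whose factors change sign.

| Factorizing function | Guaranteed by the algorithm | Attained by the algorithm, and NP-hard to beat (Example 1, Theorem 3) |
|---|---|---|
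| One sign-changing factor (Theorem 1) | $\lambda d/4+1/2$ | $\lambda d/4$ |
| $s$ sign-changing factors (Theorem 2) | $(1+(1+2\lambda)d)^s-1$ | $\big((1+\lambda d/2)^s-1\big)/2$ |

Section 2 fixes notation and assumptions, and Section 3 recalls the algorithm. Section 4 contains the inequalities for each node type and the extremal circuits. Section 5 proves the guarantees, the hardness result and a bound for conditional expectations. Section 6 examines the role of the number of cycles, and Section 7 concludes.

## 2. Preliminaries

We mostly follow the notation of [6]. We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, and $|I|$ for the width of an interval $I$.

### 2.1. Credal sum-product networks

A CSPN is a directed acyclic graph with a single root $R$, made of sum nodes, product nodes and distribution nodes (the leaves). We write $\operatorname{ch}N$ for the children of $N$ and $N{\downarrow}$ for the subgraph rooted at $N$. The *scope* of $N$ is the set of variables at the leaves of $N{\downarrow}$. The root may be of any type. We assume:

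- **A1:** the children of a sum node have equal scopes;
- **A2:** the children of a product node have pairwise disjoint scopes;
- **A3:** each leaf carries a fixed univariate distribution.

Each sum node $S$ has a non-empty, closed, convex set $\mathcal W_S$ of probability vectors on $\operatorname{ch}S$. A *weighting* $\boldsymbol w$ selects one vector from every $\mathcal W_S$. A *cycle* is a pair of distinct directed paths with the same two endpoints and no other common node. Their initial node is a *top node*.

### 2.2. Factorizing functions

Let $f=\prod_X f_X(X)$, with each factor integrable at the corresponding leaves. A leaf $D$ with scope $\{X\}$ has value $\mathbb E_D(f_X)$. Under a weighting, product nodes multiply the values of their children and sum nodes average them. The value of the root is $\mathbb E_{\boldsymbol w}(f)$.

As $\boldsymbol w$ varies, the value of $N$ ranges over a compact interval $K_N$. We write
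$$K_R=[\underline{\mathbb E}(f),\overline{\mathbb E}(f)],\qquad \Delta_f:=|K_R|.$$

Fix a non-empty set $Q$ of variables such that $f_X\ge0$ for all $X\notin Q$. The *focused query functions* of [6] are the case $Q=\{X_q\}$. Let $Q_N$ be the part of $Q$ in the scope of $N$. We call $N$ *signed* if $Q_N\neq\emptyset$, and *unsigned* otherwise.

**Definition 1** *(Depth).* For $X\in Q_N$, let $d_X(N)$ be the largest number of sum nodes on a directed path from $N$ to a leaf with scope $\{X\}$, counting $N$ itself. We write $d_X:=d_X(R)$.

### 2.3. Contaminated credal sets

Fix $\epsilon\in(0,1)$ and put
$$\lambda:=\frac{1-\epsilon}{\epsilon},\qquad \gamma:=1+2\lambda .$$
A sum node $S$ is *contaminated* if, for some nominal probability vector $\boldsymbol p$ and some $\epsilon_S\in[\epsilon,1]$,
$$\mathcal W_S=\{(1-\epsilon_S)\boldsymbol p+\epsilon_S\boldsymbol v:\ \boldsymbol v\text{ a probability vector on }\operatorname{ch}S\}.$$
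These are the linear-vacuous models [9]. Our last assumption is:

- **A4:** every signed sum node is contaminated.

Unless stated otherwise, the credal sets of unsigned nodes are arbitrary.

## 3. Algorithm and unrolled circuit

The algorithm of [6] assigns an interval $A_N=[\underline N,\overline N]$ to each node. A leaf receives its value. A product node receives the set of products of points from its children's intervals. A sum node receives
$$\underline S=\min_{\boldsymbol w_S\in\mathcal W_S}\sum_C w_{S\to C}\,\underline C,\qquad \overline S=\max_{\boldsymbol w_S\in\mathcal W_S}\sum_C w_{S\to C}\,\overline C. \tag{1}$$

Unroll the circuit into a tree by making one copy of each node for every path from the root to it. An *unrolled weighting* $\omega$ selects a vector from $\mathcal W_S$ separately for every copy of $S$. Then $A_R$ is exactly the set of root values under unrolled weightings, and so $K_R\subseteq A_R$ [6, Theorem 2 and Proposition 1]. We study the error
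$$\delta_f:=\max\{\overline R-\overline{\mathbb E}(f),\ \underline{\mathbb E}(f)-\underline R\}.$$
Negating one factor in $Q$ negates the root value under every ordinary or unrolled weighting. It therefore suffices to bound the first term.

The following lemma is the known reason for exactness on non-negative functions [4,6].

**Lemma 1** *(Non-negative subcircuits).* Consider a set of nodes that is closed under taking children and whose leaves have non-negative values. A single weighting gives every node $N$ in the set the value $\overline N$. Another gives every such node the value $\underline N\ge0$.

**Proof.** Proceed from the leaves, choosing a maximizer (respectively, a minimizer) in Equation (1) at each sum node. Products of non-negative numbers are monotone in each factor. □

For a signed product node $P$, define the *gains* $\overline g_P:=\prod_C\overline C$ and $\underline g_P:=\prod_C\underline C$, where $C$ ranges over the unsigned children of $P$.

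Fix $\omega$. For each signed node $N$ of the unrolled tree we define a random variable $Z_N^\omega$:

- At a leaf, it is the value of the leaf.
- At a sum node, it is $Z_C^\omega$ for a child $C$ drawn according to $\omega$. All draws are independent.
- At a product node, it is the product of the $Z_C^\omega$ over the signed children, multiplied by the product of the values of the unsigned children under $\omega$.

Using the same draws, define $Z_N^\uparrow$ and $Z_N^\downarrow$ by replacing the last multiplier with $\overline g_P$ and $\underline g_P$, respectively. We omit the subscript at the root, and write $\mathsf E$ for expectation over such auxiliary randomness.

The root value under $\omega$ is $\mathsf EZ^\omega$. The three variables are non-negative multiples of the same product of leaf values, and
$$|Z^\downarrow|\le|Z^\omega|\le|Z^\uparrow|. \tag{2}$$

## 4. Intermediate results

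In this section we bound the cancellation in $Z^\uparrow$ by the true imprecision. We first treat one sign-changing factor, where we obtain the optimal slope in $d$. We then treat several factors, and finally construct the extremal circuits.

### 4.1. One sign-changing factor

**Lemma 2** *(Cancellation forces imprecision).* Let $Q=\{X_q\}$ and $d=d_{X_q}$. For every unrolled weighting, both $\mathsf EZ^\uparrow$ and $\mathsf EZ^\downarrow$ lie in $K_R$, and
$$\mathsf E(Z^\uparrow)^+\le\big(\overline{\mathbb E}(f)\big)^++\Big(\frac12+\frac{\lambda d}4\Big)\Delta_f. \tag{3}$$

**Proof.** Fix all unsigned nodes at their upper values, using Lemma 1. Run the algorithm on the signed nodes with these values held fixed, and call the resulting intervals $I_N$.

Each signed product node has exactly one signed child, whose value it multiplies by the constant $\overline g_P\ge0$. Choosing maximizers at all signed sum nodes, or minimizers at all of them, thus attains the endpoints of $I_R$ with an ordinary weighting. So $I_R\subseteq K_R$. By induction $\mathsf EZ_N^\uparrow\in I_N$, which gives the first claim for $Z^\uparrow$. Fixing the unsigned nodes at their lower values gives it for $Z^\downarrow$.

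For $I=[\ell,u]$ and $t\in[0,1]$, put
$$I(t):=\ell+t(u-\ell),\qquad \Psi(I):=\int_0^1I(t)^+\,dt+\frac{|I|}2 .$$
The function $\Psi$ is monotone under inclusion. Indeed, raising $u$ cannot decrease either term, while lowering $\ell$ by $\eta$ removes at most $\eta/2$ from the integral and adds $\eta/2$ to the second term. Also $\Psi(I)\le u^++|I|/2$. Writing $d(N)=d_{X_q}(N)$, it is therefore enough to prove that every signed node satisfies
$$\mathsf E(Z_N^\uparrow)^+\le\Psi(I_N)+\frac{\lambda\,d(N)}4\,|I_N|. \tag{4}$$

At a leaf this is an equality. At a product node both sides are multiplied by $\overline g_P$.

Let $S$ be a sum node and let $J$ be the smallest interval containing all $I_C$, $C\in\operatorname{ch}S$. By A4,
$$I_S(t)=(1-\epsilon_S)\sum_Cp_CI_C(t)+\epsilon_SJ(t). \tag{5}$$
The widths satisfy the same identity, so $|I_S|\ge\epsilon_S|J|$. Write the weight vector chosen at $S$ as $(1-\epsilon_S)\boldsymbol p+\epsilon_S\boldsymbol v$. Apply (4) to the children, and replace $I_C$ by $J$ in the terms weighted by $\boldsymbol v$. This gives
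$$\mathsf E(Z_S^\uparrow)^+\le\Psi(I_S)+G+\frac{\lambda(d(S)-1)}4|I_S|,$$
where
$$G:=\int_0^1\Big[(1-\epsilon_S)\sum_Cp_CI_C(t)^++\epsilon_SJ(t)^+-I_S(t)^+\Big]dt .$$

It remains to show that $G\le\lambda|I_S|/4$. If $0$ is not interior to $J$, then $G=0$ by (5). Otherwise let $J(t_0)=0$. Use $I_S(t)^+\ge0$ for $t<t_0$ and $I_S(t)^+\ge I_S(t)$ for $t>t_0$ to obtain
$$G\le(1-\epsilon_S)\sum_Cp_C\Big[\int_0^{t_0}I_C(t)^+dt+\int_{t_0}^1I_C(t)^-dt\Big].$$
Since $I_C(t)$ is non-decreasing, at most one of the two integrals is non-zero. Since $-t_0|J|\le I_C(t)\le(1-t_0)|J|$, each is at most $t_0(1-t_0)|J|\le|J|/4$. Hence
$$G\le\frac{(1-\epsilon_S)|J|}{4}\le\frac{\lambda|I_S|}{4}. \qquad\square$$

### 4.2. Several sign-changing factors

When signed nodes are multiplied together, greedy choices no longer attain the extreme values. We use a random ordinary weighting instead, and follow the top Fourier coefficient of the resulting node values.

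Draw independent uniform signs $\sigma_X\in\{-1,1\}$ for $X\in Q$, independently of the draws in Section 3. Put $\chi_N:=\prod_{X\in Q_N}\sigma_X$. Fix the unsigned nodes at their upper values. Then, proceeding from the leaves, give each signed sum node $S$ a vector of $\mathcal W_S$ that maximizes $\chi_S$ times its value.

Let $V_N$ be the resulting value of $N$. It depends only on the signs in $Q_N$. Each sum node receives a single vector, so $V_R\in K_R$ for every outcome. Define
$$\hat V_N:=\chi_NV_N,\qquad h(N):=\mathsf E\hat V_N,\qquad e(N):=\min_{c\in\mathbb R}\mathsf E|V_N-c|,\qquad m(N):=\mathsf E|V_N|.$$

At a signed leaf, $h=0$. At a signed product node, A2 and independence give $h(P)=\overline g_P\prod_C h(C)$, over the signed children. At a signed sum node, A1 gives $\hat V_S=\max_{\boldsymbol w_S}\sum_Cw_{S\to C}\hat V_C$, and so
$$h(S)\ge\sum_Cw_{S\to C}\,h(C)\quad\text{for all }\boldsymbol w_S\in\mathcal W_S. \tag{6}$$
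Thus $h\ge0$ at every signed node. Since $\mathsf E\chi_N=0$, we also have $h(N)=\mathsf E[\chi_N(V_N-c)]$ for every $c$. Therefore
$$0\le h(N)\le e(N)\le m(N). \tag{7}$$

Put
$$\alpha_N:=\prod_{X\in Q_N}\gamma d_X(N),\qquad \beta_N:=\prod_{X\in Q_N}\big(1+\gamma d_X(N)\big)-\alpha_N-1 .$$
Both are polynomials with non-negative coefficients in the depths. We prove that every signed node of the unrolled tree satisfies
$$\mathsf E|Z_N^\uparrow-V_N|\le\alpha_Nh(N)+\beta_Ne(N). \tag{8}$$
For distribution nodes the left-hand side is zero.

**Lemma 3** *(Case sum nodes).* If the children of a signed sum node $S$ satisfy (8), then so does $S$.

**Proof.** Let $M=\max_C\hat V_C$ and $B=\sum_Cp_C\hat V_C$. Then $\hat V_S=(1-\epsilon_S)B+\epsilon_SM$, so
$$0\le M-\hat V_S\le\lambda(\hat V_S-B).$$
For each child $C$ it follows that
$$|V_C-V_S|=2(\hat V_C-\hat V_S)^++(\hat V_S-\hat V_C)\le2\lambda(\hat V_S-B)+(\hat V_S-\hat V_C).$$
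Both $B$ and $\hat V_C$ have non-negative expectation. Hence $\mathsf E|V_C-V_S|\le\gamma h(S)$, and the triangle inequality gives $e(C)\le e(S)+\gamma h(S)$.

Let $\varphi(u):=\prod_{X\in Q_S}\big(u+\gamma(d_X(S)-1)\big)$, and put $\alpha:=\varphi(0)$ and $\beta:=\varphi(1)-\varphi(0)-1$. Then $\alpha_C\le\alpha$ and $\beta_C\le\beta\le\beta_S$. Consequently,
$$\mathsf E|Z_C^\uparrow-V_S|\le\alpha h(C)+\beta e(C)+\gamma h(S)\le\alpha h(C)+\gamma(\beta+1)h(S)+\beta e(S).$$
Averaging over the child drawn at $S$ and using (6),
$$\mathsf E|Z_S^\uparrow-V_S|\le\big[\varphi(0)+\gamma(\varphi(1)-\varphi(0))\big]h(S)+\beta_Se(S).$$
The function $\varphi$ is convex on $[0,\infty)$ and $\gamma\ge1$. So the bracket is at most $\varphi(\gamma)=\alpha_S$. □

**Lemma 4** *(Case product nodes).* If the signed children of a signed product node $P$ satisfy (8), then so does $P$.

**Proof.** Both sides of (8) scale with $\overline g_P$, so assume $\overline g_P=1$. Index the signed children by $i$. By A2, the pairs $(Z_i^\uparrow,V_i)$ are independent. Expanding $\prod_i\big(V_i+(Z_i^\uparrow-V_i)\big)$ gives
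$$\mathsf E|Z_P^\uparrow-V_P|\le\prod_i(m_i+\alpha_ih_i+\beta_ie_i)-\prod_im_i. \tag{9}$$
Conditioning on the $V_j$ with $j\ne i$ shows that $e(P)\ge e_i\prod_{j\ne i}m_j$ for every $i$.

Now expand the right-hand side of (9). The term $\prod_im_i$ cancels, and the term $\prod_i\alpha_ih_i$ equals $\alpha_Ph(P)$. Every other term contains some $h_i$ or $e_i$, so by (7) it is at most its coefficient times $e(P)$. These coefficients add up to
$$\prod_i(1+\alpha_i+\beta_i)-1-\alpha_P=\beta_P. \qquad\square$$

### 4.3. Circuits built from labelled samples

A *sample* is a finite family of points $z_j\in\{0,1\}^n$ with labels $y_j\in\{-1,1\}$ and rational masses $\pi_j\ge0$ adding up to one. Given a sample and a depth $d\ge1$, we construct a CSPN in which every sum node is contaminated with $\epsilon_S=\epsilon$.

The query variable is $X\in\{-1,1\}$, with $f_X(x)=x$. For each of the $2n$ literals $a$ there is a variable $Y_a\in\{0,1\}$, with $f_{Y_a}(y)=y/\epsilon$. The nodes are as follows.

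- The sum node $S_a$ has the point masses at $Y_a=0$ and $Y_a=1$ as children, with nominal weights $(1,0)$. Its value $u_a$ ranges over $[0,1]$.
- For $1\le i\le d$ and each $j$, the product node $P_{ij}$ has a leaf for $X$ with mean $\epsilon^{i-1}y_j$. For every literal $a$ that is false at $z_j$, it has the child $S_a$. For every other literal $a$, it has its own Bernoulli$(\epsilon)$ leaf for $Y_a$, of value $1$.
- The sum node $T_i$ has the children $P_{ij}$, with nominal weights $\pi_j$. If $i>1$, it also has the child $T_{i-1}$, with nominal weight $0$.

The root is $T_d$, and unused nodes $S_a$ are omitted. Assumptions A1–A4 hold and $d_X=d$. Define
$$q_j(\boldsymbol u):=\prod_{a\text{ false at }z_j}u_a,\qquad H(\boldsymbol u):=\sum_j\pi_jy_jq_j(\boldsymbol u).$$

**Lemma 5** *(Values of sample circuits).*

1. If $|H|\le\eta$ on $[0,1]^{2n}$, then $K_{T_d}\subseteq\epsilon^d(1+\lambda d\eta)\,[-1,1]$.
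2. If $\boldsymbol u\in\{0,1\}^{2n}$ and $H(\boldsymbol u)>0$, then $\epsilon^d(1+\lambda dH(\boldsymbol u))\in K_{T_d}$.

**Proof.** The value of $P_{ij}$ is $\epsilon^{i-1}y_jq_j(\boldsymbol u)$. Writing the value of $T_i$ as $\epsilon^i\tau_i$, we get
$$\tau_i=\lambda H(\boldsymbol u)+c_i, \tag{10}$$
where $c_i$ is a freely chosen convex combination of the numbers $y_jq_j(\boldsymbol u)$ and, if $i>1$, of $\tau_{i-1}$. The first claim follows by induction. For the second, some $j$ has $y_jq_j(\boldsymbol u)=1$. Choose $c_1=1$, and $c_i=\tau_{i-1}$ for $i>1$. □

**Example 1.** Take $n=1$ and a sample consisting of one point twice, with opposite labels and masses $1/2$. Then $H\equiv0$, and Equation (10) gives $K_{T_d}=\epsilon^d[-1,1]$.

The algorithm assigns $\epsilon^{i-1}[0,1]$ and $\epsilon^{i-1}[-1,0]$ to the two product children of $T_i$. Its rescaled upper values therefore satisfy $\overline\tau_1=\lambda/2+1$ and $\overline\tau_i=\lambda/2+\overline\tau_{i-1}$. By symmetry, $A_{T_d}=\epsilon^d(1+\lambda d/2)[-1,1]$, so
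$$\delta_f=\frac{\lambda d}4\,\Delta_f .$$

Now join $s$ such circuits, on disjoint variables and with depths $d_1,\dots,d_s$, by a product node. Both the exact and the computed intervals multiply. Hence $\delta_f=r^*\Delta_f$, where
$$r^*:=\frac12\Big(\prod_{i=1}^s\Big(1+\frac{\lambda d_i}2\Big)-1\Big). \tag{11}$$

The example also shows that A4 cannot be dropped. For $s=d=1$, giving the root the precise weights $(1/2,1/2)$ yields $\Delta_f=0$ and $\delta_f=1/2$.

## 5. Main results

We now derive the guarantees from the lemmas above. We then show that the ratio in Example 1 is a barrier for every efficient outer approximation, and finally turn to conditional expectations.

### 5.1. Unconditional expectations

For $Q=\{X_q\}$, let $\theta$ be the smallest number in $[0,1]$ such that
$$\prod_P\underline g_P\ge(1-\theta)\prod_P\overline g_P$$
along every path from the root to a leaf of $X_q$, where $P$ ranges over the product nodes of the path. It measures the relative imprecision contributed by the other variables. Replacing $\theta$ by $1$ below gives the bound in Table 1.

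**Theorem 1** *(Focused query functions).* Consider a CSPN with any graph structure and a factorizing function $f$ with $Q=\{X_q\}$. Assume A1–A4 and let $d=d_{X_q}$. Then
$$\delta_f\le\theta\Big(\frac{\lambda d}4+\frac12\Big)\Delta_f .$$

**Proof.** Let $U=\overline{\mathbb E}(f)$ and $c=\lambda d/4+1/2$. Choose $\omega$ with $\mathsf EZ^\omega=\overline R$. We use (2) together with $|Z^\downarrow|\ge(1-\theta)|Z^\uparrow|$. Considering each sign of $Z^\uparrow$ in turn gives the pointwise inequalities
$$Z^\omega\le(1-\theta)Z^\uparrow+\theta(Z^\uparrow)^+,\qquad Z^\omega\le Z^\downarrow+\theta(Z^\uparrow)^+ .$$
If $U\ge0$, the first inequality and Lemma 2 give
$$\overline R\le(1-\theta)U+\theta(U+c\Delta_f)=U+\theta c\Delta_f.$$
If $U<0$, the second inequality and Lemma 2 give the same bound. □

For instance, Example 1 of [6] has $\epsilon=0.1$, $d=1$, $\theta=2/31$ and $\Delta_f=0.31$. Theorem 1 bounds the error by $0.055$, and the actual error is $0.045$.

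**Theorem 2** *(General factorizing functions).* Consider a CSPN with any graph structure and a factorizing function $f$ whose factors outside $Q$ are non-negative. Assume A1–A4. Then
$$\delta_f\le\Big(\prod_{X\in Q}(1+\gamma d_X)-1\Big)\Delta_f .$$

**Proof.** Let $U=\overline{\mathbb E}(f)$ and $\Gamma=\prod_{X\in Q}(1+\gamma d_X)-1=\alpha_R+\beta_R$. Choose $\omega$ with $\mathsf EZ^\omega=\overline R$.

Since $V_R\in K_R$, comparison with the midpoint of $K_R$ gives $e(R)\le\Delta_f/2$. Lemmas 3 and 4 establish (8) at the root. With (7), this yields $\mathsf E|Z^\uparrow-V_R|\le\Gamma\Delta_f/2$. Using (2) and $V_R\le U$, we obtain
$$\mathsf E(Z^\omega)^+\le\mathsf E(Z^\uparrow)^+\le U^++\Gamma\Delta_f/2. \tag{12}$$
If $U\ge0$, the claim follows from $\overline R\le\mathsf E(Z^\omega)^+$.

Suppose $U<0$, and replace every leaf value by its absolute value. Under $\omega$, the modified circuit has value $\mathsf E|Z^\omega|$. By Lemma 1, its minimum over unrolled weightings is attained by an ordinary weighting $\boldsymbol w$. By the triangle inequality, that minimum is at least $|\mathbb E_{\boldsymbol w}(f)|\ge-U$. Hence, by (12),
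$$\overline R=2\,\mathsf E(Z^\omega)^+-\mathsf E|Z^\omega|\le\Gamma\Delta_f+U. \qquad\square$$

If $r$ denotes the ratio in either theorem, then $\Delta_f\ge|A_R|/(1+2r)$. A run of the algorithm thus bounds the true imprecision from below as well as from above.

### 5.2. Hardness of tighter outer approximations

The *agreement* of a classifier with a sample is the total mass of the points it labels correctly. A conjunction of literals predicts $1$ where it is true and $-1$ elsewhere. A halfspace predicts $1$ exactly where a given affine function is non-negative.

We use the following result of Feldman et al. [1, Theorem 1.1], in the gap form established by their reduction. For every fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish between samples for which

- **(a)** some conjunction of literals has agreement at least $1-\eta$, and
- **(b)** every halfspace has agreement at most $1/2+\eta$.

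**Theorem 3** *(Hardness).* Fix a rational $\epsilon\in(0,1)$, positive integers $d_1,\dots,d_s$, and $0\le r<r^*$, with $r^*$ as in Equation (11). Consider CSPNs over binary variables in which every sum node is contaminated with $\epsilon_S=\epsilon$, and functions with $s$ sign-changing factors whose variables have depths $d_1,\dots,d_s$. It is NP-hard to compute a number $b$ such that
$$\overline{\mathbb E}(f)\le b\le\overline{\mathbb E}(f)+r\Delta_f .$$
In particular, for focused query functions of depth $d$ this holds for every $r<\lambda d/4$.

**Proof.** Since $r<r^*$, we can fix a rational $\eta\in(0,1/4)$ such that
$$(1+2r)\prod_i(1+2\eta\lambda d_i)<\prod_i\big(1+(\tfrac12-2\eta)\lambda d_i\big). \tag{13}$$

Take a sample satisfying (a) or (b), and let $\pi^-$ be the mass of its negatively labelled points. If $|\pi^--1/2|>\eta$, a constant classifier rules out (b), and we answer (a). Otherwise, build the circuits of Section 4.3 for this sample with depths $d_1,\dots,d_s$, on disjoint variables. If $s>1$, join them by a product node. This takes polynomial time. Put $c=\epsilon^{d_1+\dots+d_s}$.

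Associate with $\boldsymbol u\in\{0,1\}^{2n}$ the conjunction $M_{\boldsymbol u}$ of the literals $a$ with $u_a=0$. Every conjunction arises in this way, and $q_j(\boldsymbol u)=1$ exactly when $M_{\boldsymbol u}$ is true at $z_j$. Therefore
$$H(\boldsymbol u)=\operatorname{agreement}(M_{\boldsymbol u})-\pi^- .$$

In case (a), some Boolean $\boldsymbol u$ has $H(\boldsymbol u)\ge1/2-2\eta>0$. By Lemma 5,
$$b\ge\overline{\mathbb E}(f)\ge c\prod_i\big(1+(\tfrac12-2\eta)\lambda d_i\big).$$

In case (b), every $M_{\boldsymbol u}$ and its negation are halfspaces. So the agreement of $M_{\boldsymbol u}$ is within $\eta$ of $1/2$, and $|H|\le2\eta$ on $\{0,1\}^{2n}$. Since $H$ is multilinear, the same bound holds on $[0,1]^{2n}$. Lemma 5 gives $K_R\subseteq c\prod_i(1+2\eta\lambda d_i)[-1,1]$, and so
$$b\le c\,(1+2r)\prod_i(1+2\eta\lambda d_i).$$

By (13), comparing $b$ with a fixed rational threshold distinguishes the two cases. □

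For $s=1$, the function in this proof is a positive multiple of $\mathbb 1_{X=1}-\mathbb 1_{X=-1}$ times an indicator of evidence. The hardness therefore already applies to the margin used to test credal dominance between two classes.

### 5.3. Conditional expectations

Let $f_q$ be a function of $X_q$. Let $f_e$ be a factorizing function of the other variables with non-negative factors, such as an indicator of evidence, and assume $\underline{\mathbb E}(f_e)>0$. Denote by $\underline\mu$ and $\overline\mu$ the minimum and maximum of $\mathbb E_{\boldsymbol w}(f_qf_e)/\mathbb E_{\boldsymbol w}(f_e)$.

Following the generalized Bayes rule [9], the algorithm estimates $\overline\mu$ by the zero $\mu^*$ of $\phi(\mu)$, its upper value for the function $(f_q-\mu)f_e$. The parameter $\theta$ of this function does not depend on $\mu$.

**Theorem 4** *(Conditional expectations).* Assume A1–A4 with $Q=\{X_q\}$. Let $d=d_{X_q}$ and $\kappa=\overline{\mathbb E}(f_e)/\underline{\mathbb E}(f_e)$. Then
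$$0\le\mu^*-\overline\mu\le\kappa\,\theta\Big(\frac{\lambda d}4+\frac12\Big)(\overline\mu-\underline\mu).$$
The corresponding bound holds for the lower conditional expectation.

**Proof.** We have $\phi(\mu)=\max_\omega(a_\omega-\mu b_\omega)$, where $a_\omega$ and $b_\omega$ are the root values for $f_qf_e$ and $f_e$. Lemma 1 gives $b_\omega\ge\underline{\mathbb E}(f_e)$. Thus $\phi$ is continuous and decreases at rate at least $\underline{\mathbb E}(f_e)$.

The exact interval of $(f_q-\overline\mu)f_e$ has upper endpoint $0$ and width at most $\overline{\mathbb E}(f_e)(\overline\mu-\underline\mu)$. By Theorem 1,
$$0\le\phi(\overline\mu)\le\theta\Big(\frac{\lambda d}4+\frac12\Big)\overline{\mathbb E}(f_e)(\overline\mu-\underline\mu).$$
Dividing by the rate of decrease proves the claim. For the lower conditional expectation, negate $f_q$. □

**Example 2.** The linear dependence on $\kappa$ is necessary. Let the root have nominal weights $(1/2,1/2)$, contamination $\epsilon$, and two product children that share a sum node $S$. The first child also has the point mass at $X_q=1$ and an evidence leaf of value $\eta>0$. The second has the point mass at $X_q=0$ and a leaf of value $1$ for the same evidence variable. Let $S$ range over $[a,\rho a]$ with $a>0$. A small nominal probability of the evidence at $S$ makes $\rho$ arbitrarily large.

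Take $f_q=\mathbb 1_{X_q=1}$ and put $t=(1+\epsilon)/(1-\epsilon)$. The exact posterior odds range over $[\eta/t,\eta t]$, whereas the unrolled circuit reaches $\eta t\rho$. As $\eta\to0$,
$$\kappa\to t\rho,\qquad \frac{\mu^*-\overline\mu}{\overline\mu-\underline\mu}\to\frac{t(\rho-1)}{t-1/t}\ge\rho-1 .$$

## 6. The role of the number of cycles

The preceding bounds do not involve the number of cycles, which is the quantity varied in the experiments of [6]. That number gives a separate guarantee, valid for any depth and any number of sign-changing factors.

**Proposition 1.** Assume A1–A3, that every sum node is contaminated, and that the circuit has $k$ top nodes. Then every factorizing function satisfies
$$\delta_f\le\tfrac12(\gamma^k-1)\Delta_f .$$

**Proof.** For $\rho\ge1$, let $\rho*I$ be the interval with the same midpoint as $I$ and $\rho$ times its width. This operation is monotone in $\rho$ and in $I$, and $\rho*(\rho'*I)=(\rho\rho')*I$. The points of $\rho*I$ are exactly the numbers
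$$\tfrac{\rho+1}2\,a-\tfrac{\rho-1}2\,b,\qquad a,b\in I. \tag{14}$$
Moreover, $\rho*I$ contains every affine combination of points of $I$ whose coefficients have absolute values adding up to at most $\rho$.

Let $k(N)$ count the top nodes in $N{\downarrow}$. We show by induction that $A_N\subseteq\gamma^{k(N)}*K_N$. This is clear at leaves.

At a product node $P$, the subgraphs of the children are disjoint by A2, so their exact values can be chosen independently. Write a point of each $A_C$ in the form (14), with $I=K_C$ and $\rho=\gamma^{k(C)}$, and expand the product. The result is an affine combination of points of $K_P$ whose absolute coefficients add up to $\gamma^{k(P)}$.

At a sum node $S$ that is not a top node, the subgraphs of the children are again disjoint. Use (14) with the common value $\rho=\gamma^{k(S)}$ for all children, and average.

Finally, let the sum node $S$ be a top node, and fix the weights below it. Let $v_0$ be its value under the nominal vector, and $v_C$ its value when all contamination goes to the child $C$. The value of $C$ is
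$$\frac1{\epsilon_S}v_C-\frac{1-\epsilon_S}{\epsilon_S}v_0,$$
so $K_C\subseteq\gamma*K_S$. Since $k(C)\le k(S)-1$, every $A_C$ lies in $\gamma^{k(S)}*K_S$. By convexity, so does $A_S$. □

Exponential growth does occur. With $s=k$ and all depths equal to one, Example 1 has exactly $k$ cycles and ratio $\frac12((1+\lambda/2)^k-1)$. By Theorem 2, however, such growth requires the depth or the number of sign-changing factors to grow too. When these and $\epsilon$ are fixed, the ratio stays bounded as cycles are added.

The divergence of the ratio as $\epsilon\to0$ in Example 1 relies on nominal weights that are zero or small. To make this precise, recall that an *induced tree* is obtained by starting at the root and keeping one child of each sum node and all children of each product node.

**Proposition 2.** In the setting of Theorem 1, suppose that each unsigned sum node is contaminated with $\epsilon_S=\epsilon$ and has nominal weights at least $p>0$. Suppose also that each induced tree contains at most $n$ unsigned sum nodes. Then, for every $\epsilon\in(0,1)$,
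$$\delta_f\le\frac{n\max\{d,2\}}{4p}\,\Delta_f .$$

**Proof.** We have $\epsilon(\lambda d/4+1/2)\le\max\{d,2\}/4$. By Theorem 1, it suffices to show that $\theta\le n\epsilon/p$. This is immediate if $n=0$ or $\epsilon\ge p$.

Otherwise, consider an edge with nominal weight $p_C$ that leaves an unsigned sum node. The ratio of its smallest to its largest admissible weight is
$$1-\frac{\epsilon}{(1-\epsilon)p_C+\epsilon}\ge1-\frac\epsilon p .$$
Fix a path from the root to a leaf of $X_q$. The product of the values of the unsigned children along this path is a polynomial in such weights, with non-negative coefficients and degree at most $n$. Evaluating it at the two weightings of Lemma 1 gives
$$\prod_P\underline g_P\ge(1-\epsilon/p)^n\prod_P\overline g_P\ge(1-n\epsilon/p)\prod_P\overline g_P. \qquad\square$$

## 7. Conclusions

We have shown that contamination turns interval propagation into an approximation algorithm with a guarantee on every circuit structure. For focused query functions of depth $d$, its worst-case error lies between $\lambda d/4$ and $\lambda d/4+1/2$ times the true imprecision. Unless P = NP, no polynomial-time outer approximation guarantees a ratio below $\lambda d/4$. For general factorizing functions, the ratio is exponential in the number of sign-changing factors, and polynomial in $d/\epsilon$ when that number is fixed.

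Some questions remain open. For several sign-changing factors and $\epsilon\le1/2$, the bases of our upper and lower bounds agree only to within a factor of six. For conditional expectations, Example 2 shows that interval propagation must pay for the imprecision of the evidence, but we do not know whether every efficient method must do so.
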